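# THE APPROXIMATION THRESHOLD OF MAXIMUM-WEIGHT BROTHER-CONNECTED TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brother-connected trees (BCTs) are triangulated graphs introduced by Frangioni and Gentile as supports of fill-free preconditioners for min cost flow problems. Their paper leaves open the complexity of finding a BCT of maximum weight. At depth $h$, a maximum-weight spanning tree comes within a factor $h$ of the optimum. We show that, unless P = NP, the best ratio attainable in polynomial time for fixed depth $h$ is $\Theta(\sqrt h)$. The lower bound is at least $\sqrt h/3$, and it is $2e/(2e-1)>1.225$ at depth 2. It holds for unit weights, even if the algorithm may return any triangulated subgraph. The upper bound is a deterministic algorithm with ratio $102\sqrt h$, polynomial for each fixed $h$. Under the gap exponential time hypothesis, the degree of the polynomial must grow with $h$.

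**Key words.** min cost flow problems, subgraph preconditioners, triangulated graphs, hardness of approximation, randomized rounding

**AMS subject classifications.** 68Q17, 68W25, 90C35, 65F08

## 1. Introduction

An interior point method for a min cost flow problem on a connected graph $G=(N,A)$, $n=|N|$, spends most of its time on systems

$$(E\Theta E^T)\,\Delta y=d. \tag{1.1}$$

Here $E$ is the node-arc incidence matrix, and the diagonal matrix $\Theta$ gives each arc a weight $\theta_{uv}$. Orientations do not affect (1.1), and parallel arcs can be merged. We therefore regard $G$ as a simple undirected graph with nonnegative rational weights.

A preconditioner for (1.1) is obtained by retaining only the edges of a spanning subgraph $S$, called the support. Resende and Veiga [12] used a spanning tree of approximately maximum weight. More generally, the preconditioner can be factored without fill-in whenever $S$ is triangulated, i.e., has no chordless cycle of length at least 4 [13]. Frangioni and Gentile [6] proposed a recursively defined family of triangulated supports, the *brother-connected trees* (BCTs). A BCT of depth $h$ can be factored in $O(nh^2)$ time, and depth 1 gives the ordinary trees.

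In [6] and its sequel [7], a BCT of large total weight $\theta(S)$ is sought by heuristics. The complexity of maximizing $\theta(S)$ is left open in [6, section 3]. It is shown there that any enlargement of a maximum-weight spanning tree is a 2-approximation at depth 2, and the same argument gives ratio $h$ at depth $h$. We know of no earlier ratio $o(h)$ and of no earlier inapproximability bound.

The closest results concern subgraphs of bounded treewidth. Karger and Srebro [10, 15] studied a version with weights on cliques. They proved NP-hardness already at width 2, and obtained ratio $8^kk!(k+1)!$ at width $k$. Călinescu et al. [2] obtained ratio $12/7$ for unweighted subgraphs of treewidth 2. These problems have more feasible solutions than ours, and the results do not determine how well BCTs can be approximated.

Our purpose is to find how far the ratio $h$ can be lowered. Put

$$\gamma_h=1+\min\Big\{(1-1/e)(h-1),\ \sqrt{8(h-1)}\Big\}. \tag{1.2}$$

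The Cauchy–Schwarz inequality gives $\gamma_h\le3\sqrt h$. We prove that, for every fixed $h\ge2$, attaining any ratio smaller than $h/\gamma_h$ is NP-hard. We also prove that ratio $102\sqrt h$ can be attained in polynomial time for every fixed $h$. Both results concern the weight of the support, the selection criterion of [6], rather than conjugate gradient iteration counts.

Section 2 describes BCTs by lists of predecessors. Section 3 constructs the hard instances, and section 4 gives the matching algorithm. Section 5 treats the case where the depth is not fixed, and section 6 lists what remains open.

## 2. Brother-connected trees and predecessor systems

We recall the definition from [6]. A single node is a BCT of depth 0. A graph is a BCT of depth at most $h$ if it has a rooted spanning tree $T$ with the following property: after the edges of $T$ are deleted, each component with more than one node is a BCT of depth at most $h-1$ whose nodes are brothers in $T$.

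A BCT *of $G$* is required to span $G$. We write $\mathrm{OPT}_h$ for the largest weight of a BCT of $G$ of depth at most $h$. Thus $\mathrm{OPT}_1$ is the weight of a maximum-weight spanning tree.

The factorization routine of [6] stores a BCT as $h$ predecessor functions. It is convenient to characterize these functions directly, without asking for connectivity.

**Definition 2.1.** A *predecessor system* of depth $h$ assigns to each node $v$ a list $P(v)=(P_1(v),\dots,P_{d(v)}(v))$ of distinct neighbors, $0\le d(v)\le h$, such that

- (a) the nodes can be ordered so that every node comes after all entries of its list;
- (b) if $u=P_q(v)$, then $P_r(u)$ is defined and equals $P_r(v)$ for every $r<q$.

Its graph $S(P)$ has node set $N$ and edges $\{v,P_q(v)\}$. We call $q$ the *level* of this edge.

By (a), each level is a forest. By (b), an edge of level at least 2 joins two brothers of the rooted forest $P_1$. Hence the components of $S(P)$ have the same node sets as the trees of that forest.

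**Lemma 2.2.** *The BCTs of $G$ of depth at most $h$ are exactly the connected graphs $S(P)$, where $P$ is a predecessor system of depth $h$.*

*Proof.* We use induction on $h$, the case $h=0$ being trivial. Given a BCT with tree $T$, take systems of depth $h-1$ for the components left by deleting the edges of $T$. Put the father of each nonroot node in front of its list. Then (b) holds. For (a), order the nodes first by their depth in $T$ and then by the orders of the components.

Conversely, if $S(P)$ is connected, then $P_1$ defines a rooted spanning tree. Removing the first entry of every list leaves a system of depth $h-1$ whose components consist of brothers. The induction hypothesis applies to each component. □

In particular, $\mathrm{OPT}_h\le h\,\mathrm{OPT}_1$. Connectivity can be restored at a bounded cost, although some care is needed because the definition depends on the root.

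**Lemma 2.3.** *From a predecessor system $P$ of depth $h$ one can compute in polynomial time a BCT of $G$ of depth at most $h$ and weight at least $\theta(S(P))/2$.*

*Proof.* Order the components of $S(P)$ so that each one after the first has a node $v_0$ adjacent in $G$ to a node $y$ of an earlier component. In each such component, let $v_0,v_1,\dots,v_k$ be the path from $v_0$ to the root in the forest $P_1$. Replace the list of $v_0$ by $(y)$ and the list of $v_j$ by $(v_{j-1})$ for $j\ge1$. From the other lists, delete the nodes of the path wherever they occur in a position other than the first.

For (a), place the path first within its component and keep the old order on the remaining nodes. Condition (b) only concerns an entry $u$ in position at least 2 of the new list of a node $v$. Both $u$ and $v$ are then off the path, and their lists underwent the same deletions. Hence (b) is preserved. The new graph is connected, so it is a BCT.

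All edges of level 1 survive. A lost edge joins a node of one of the paths to one of its old brothers. Every set of brothers contains at most one path node, so the lost edges form a forest. The new BCT therefore weighs at least $\theta(S(P))-\mathrm{OPT}_1$. Return the heavier of this BCT and a maximum-weight spanning tree. □

## 3. A lower bound for finding brother-connected trees

We start from Feige's theorem on maximum coverage [5], in the form proved by Ezra, Feldman, and Schlesinger [4, Proposition 3.2].

**Theorem 3.1** ([4, 5]). *Fix $0<\eta<1/e$. Given an integer $t$ and a family $\mathcal F$ of subsets of a finite set $U$, each of size $|U|/t$, it is NP-hard to distinguish between the following cases.*

- *Yes: some $t$ members of $\mathcal F$ cover $U$.*
- *No: for every $y\ge0$, any $yt$ members cover at most a fraction $1-e^{-y}+\eta$ of $U$.*

The statement in [4] restricts $y$ to be at most an arbitrary constant. This makes no difference, since the bound is trivial for $y\ge\ln(1/\eta)$. We may also assume $t/(t-1)\le1+\eta$, since instances with bounded $t$ can be solved by enumeration.

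We compose this problem with itself along a tree. The idea of such a composition is due to Halperin and Krauthgamer [9], who used it for the group Steiner problem. Two further difficulties arise here. Our problem has no budget on the number of chosen sets, so triangulation has to enforce one. Moreover, a solution may skip levels of the tree and still collect weight from the others.

### 3.1. The construction

Fix $h\ge2$ and put $D=h-1$. A *letter* is a pair $(a,F)\in[t]\times\mathcal F$, where $[t]=\{1,\dots,t\}$, and $a$ is its *slot*. A *word* is a sequence of at most $D$ letters, possibly the empty sequence $\varnothing$. We write $\tau\prec\sigma$ if $\tau$ is a proper prefix of $\sigma$, and $\mathrm{slot}(\sigma)\in[t]^{|\sigma|}$ for the sequence of slots of $\sigma$.

Given $\omega\in U^D$, a letter $(a,F)$ in position $i$ is *live* if $\omega_i\in F$. A word is live if all its letters are. For uniformly random $\omega$, the letters of a word are live independently, each with probability $1/t$.

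To exclude unwanted triangles we use an additive labeling, in the manner of Ruzsa and Szemerédi [14]. Choose a prime $\pi>3$, of polynomial size, that exceeds the number of words. Give the words distinct numbers $m_\sigma\in\mathbb F_\pi$, and put

$$Z=\mathbb F_\pi^3,\qquad \lambda(\sigma)=(m_\sigma,m_\sigma^2,m_\sigma^3)\in Z.$$

By Newton's identities,

$$\lambda(\sigma_1)+\lambda(\sigma_2)+\lambda(\sigma_3)\ \text{ determines the multiset }\{\sigma_1,\sigma_2,\sigma_3\}. \tag{3.1}$$

The same then holds for sums of two terms. The graph $G$ has unit weights and three kinds of nodes.

- The *core nodes* form disjoint layers $N_i=[t]^i\times Z$, $0\le i\le D$. For $z\in Z$ and a word $\sigma$, put
$$\langle z,\sigma\rangle=(\mathrm{slot}(\sigma),\,z+\lambda(\sigma))\in N_{|\sigma|}.$$
We join $\langle z,\sigma\rangle$ to $\langle z,\tau\rangle$ whenever $\tau\prec\sigma$.
- One node $o$ is joined to all nodes of $N_0$.
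- For each $(z,\omega)\in Z\times U^D$ there are $\lceil n_0^3/\eta\rceil$ *outer nodes*, where $n_0=1+\sum_i|N_i|$. Each is joined to the nodes $\langle z,\sigma\rangle$ with $\sigma$ live for $\omega$.

Let $R$ be the number of outer nodes, so that $n_0^3\le\eta R$. The graph is connected, and it can be built in polynomial time for fixed $h$ and $\eta$. A core node generally has many representations $\langle z,\sigma\rangle$, one for each word with the appropriate slots.

**Lemma 3.2.** *In the yes case, $\mathrm{OPT}_h\ge hR$.*

*Proof.* Let $F_1,\dots,F_t$ cover $U$. Call a word *good* if all its letters have the form $(a,F_a)$. Each core node has exactly one representation $\langle z,\sigma\rangle$ with $\sigma$ good. If $\sigma=\varnothing$, give the node the list $(o)$. Otherwise give it the list of the nodes $\langle z,\tau\rangle$, $\tau\prec\sigma$, by increasing length of $\tau$. The list of $o$ is empty.

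For an outer node belonging to $(z,\omega)$, choose a good live word $\sigma$ of length $D$. Its list consists of the $h$ nodes $\langle z,\tau\rangle$, $\tau\preceq\sigma$, again by increasing length. These lists form a predecessor system whose graph is connected and has at least $hR$ edges. □

### 3.2. The budget imposed by triangulation

We first record what the labeling achieves.

**Lemma 3.3.** (i) *If $\langle z,\sigma\rangle$ and $\langle z,\sigma'\rangle$ are adjacent, then $\sigma\prec\sigma'$ or $\sigma'\prec\sigma$.*

(ii) *Let $\langle z,\sigma\rangle=\langle z',\sigma'\rangle$, $\tau\prec\sigma$, and $\tau'\prec\sigma'$. If $\langle z,\tau\rangle$ and $\langle z',\tau'\rangle$ are equal or adjacent, then $(z,\sigma)=(z',\sigma')$.*

*Proof.* In (i), we have $\lambda(\sigma)-\lambda(\sigma')=\lambda(\rho)-\lambda(\rho')$ for two words $\rho,\rho'$, one a proper prefix of the other. Thus $\{\sigma,\rho'\}=\{\sigma',\rho\}$ as multisets. Since $\rho\ne\rho'$, we get $\sigma=\rho$ and $\sigma'=\rho'$.

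In (ii), let $i=|\sigma|=|\sigma'|$. The second coordinates of $\langle z,\tau\rangle$ and $\langle z',\tau'\rangle$ differ by $\lambda(\rho)-\lambda(\rho')$ for some words $\rho,\rho'$ shorter than $i$. If the nodes are equal, we take both words empty. Using $z+\lambda(\sigma)=z'+\lambda(\sigma')$, we obtain

$$\lambda(\sigma')+\lambda(\tau)+\lambda(\rho')=\lambda(\sigma)+\lambda(\tau')+\lambda(\rho).$$

Each side involves exactly one word of length $i$. By (3.1), $\sigma=\sigma'$, and hence $z=z'$. □

Let $S$ be any triangulated subgraph of $G$. Call a pair $(z,\sigma)$ *marked* if $S$ has an edge between $\langle z,\sigma\rangle$ and $\langle z,\tau\rangle$ for some $\tau\prec\sigma$. Such an edge is a *witness* of the pair. By Lemma 3.3(ii), every edge of $S$ between core nodes witnesses exactly one pair.

**Lemma 3.4.** *For $1\le i\le D$, at most $(1+\eta)t^i|Z|$ pairs $(z,\sigma)$ with $|\sigma|=i$ are marked.*

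*Proof.* Choose one witness for each of these pairs. The chosen edges are distinct, and each joins $N_i$ to a lower layer. We claim that they form a forest. This suffices, because $|N_0|+\dots+|N_i|\le t^i|Z|\,t/(t-1)$.

Suppose that they contain a cycle. Take a node $v\in N_i$ on it, and let $y,y'$ be its two neighbors on the cycle. Let $Q$ be a shortest path from $y$ to $y'$ in the subgraph of $S$ induced by the nodes of the cycle other than $v$.

Every node of $Q$ is adjacent to $v$ in $S$. Otherwise a maximal run of nonneighbors of $v$ on $Q$, together with the two nodes bounding it and $v$, would form a chordless cycle of length at least 4. Since $N_i$ is an independent set, $Q$ lies in the lower layers.

By Lemma 3.3(ii), the edges from $v$ to two consecutive nodes of $Q$ witness the same pair. Hence $\{v,y\}$ and $\{v,y'\}$ witness the same pair, contrary to our choice. □

Let $X(z,\omega)$ be the maximum, over the words $\sigma$ live for $\omega$, of the number of marked pairs $(z,\tau)$ with $\tau\preceq\sigma$.

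**Lemma 3.5.** *The graph $S$ has at most $(1+\eta+\mathbb E X)R$ edges, where $(z,\omega)$ is uniformly random.*

*Proof.* Two core nodes that are nonadjacent in $S$ have at most one common outer neighbor in $S$, since two would give a chordless 4-cycle. Thus at most $\binom{n_0}2$ outer nodes have a neighborhood in $S$ that is not a clique. Their edges, together with all edges that avoid the outer nodes, number at most $\binom{n_0}2(n_0+1)\le\eta R$.

Consider any other outer node, belonging to $(z,\omega)$. By Lemma 3.3(i), its neighbors in $S$ correspond to live words that are totally ordered by $\prec$. All of these words but the shortest give marked pairs. Its degree is therefore at most $1+X(z,\omega)$. □

### 3.3. Chains of marked words

The next lemma is the source of the square root. Its second estimate is a relative of Lyons' bound on percolation probabilities by the conductance of a tree [11].

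**Lemma 3.6.** *Assume the no case. Let $C$ be a set of nonempty words, of which $\mu_it^i$ have length $i$, and put $\mu=\sum_{i=1}^D\mu_i$. For uniformly random $\omega$, let $Y$ be the largest number of prefixes in $C$ of a live word, the word itself included. Then*

$$\mathbb EY\le\sum_{i=1}^D(1-e^{-\mu_i}+\eta)\qquad\text{and}\qquad \mathbb EY\le2\sqrt{(2+\eta h^2)\mu}.$$

*Proof.* The function $\psi(y)=\min\{y,\,1-e^{-y}+\eta\}$ is increasing and concave, and any $yt$ members of $\mathcal F$ cover at most a fraction $\psi(y)$ of $U$. Suppose that to each letter $\xi$ we associate an event $B_\xi$ that depends only on $\omega_{i+1},\dots,\omega_D$. Conditioning on these coordinates and applying Jensen's inequality gives

$$\Pr[\,B_\xi\text{ holds for some }\xi\text{ live in position }i\,]\le\psi\Big(\frac1t\sum_\xi\Pr[B_\xi]\Big). \tag{3.2}$$

Apply (3.2) in position 1. Let $B_\xi$ be the event that some word of $C$ of length $i$ begins with $\xi$ and has all its other letters live. By the union bound, the argument of $\psi$ is at most $\mu_i$. Hence $C$ contains a live word of length $i$ with probability at most $\psi(\mu_i)$. Summing over $i$ proves the first estimate.

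For the second, let $Y_\sigma$ be the maximum of $|\{\tau\in C:\sigma\preceq\tau\preceq\sigma'\}|$ over the words $\sigma'\succeq\sigma$ whose letters after position $|\sigma|$ are live. This variable depends only on the coordinates of $\omega$ after position $|\sigma|$, and $Y_\varnothing=Y$. Put

$$\Phi(\sigma)=\max_{1\le j\le h}j^2\Pr[Y_\sigma\ge j],\qquad \bar\Phi(\sigma)=\frac1t\sum_\xi\Phi(\sigma\xi),$$

with $\bar\Phi(\sigma)=0$ if $|\sigma|=D$. We claim that

$$\Phi(\sigma)\le\bar\Phi(\sigma)+(2+\eta h^2)\,\mathbf 1[\sigma\in C]. \tag{3.3}$$

This is clear if $|\sigma|=D$, so let $|\sigma|<D$. If $\sigma\notin C$, the claim follows from (3.2) and $\psi(y)\le y$. If $\sigma\in C$, the term $j=1$ equals 1. For $j\ge2$, put

$$y=\frac1t\sum_\xi\Pr[Y_{\sigma\xi}\ge j-1],$$

so that $(j-1)^2y\le\bar\Phi(\sigma)$. By (3.2) and the inequality $1-e^{-y}\le2y/(2+y)$,

$$j^2\Pr[Y_\sigma\ge j]\le\frac{2j^2y}{2+y}+\eta h^2\le(j-1)^2y+2+\eta h^2.$$

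The last step follows from the identity

$$\big((j-1)^2y+2\big)(2+y)-2j^2y=\big((j-1)y-2\big)^2.$$

This proves (3.3). Iterating it gives $\Phi(\varnothing)\le K$, where $K=(2+\eta h^2)\mu$. Consequently

$$\mathbb EY\le\sum_{j\ge1}\min\{1,K/j^2\}\le\int_0^\infty\min\{1,K/s^2\}\,ds=2\sqrt K.\qquad\square$$

The lower bound now follows.

**Theorem 3.7.** *Fix $h\ge2$ and $\varepsilon>0$. Given a connected graph $G$ and an integer $R$, it is NP-hard to distinguish between the following cases.*

- *$G$ has a BCT of depth at most $h$ with at least $hR$ edges.*
- *Every triangulated subgraph of $G$ has at most $(\gamma_h+\varepsilon)R$ edges.*

*Proof.* Lemma 3.2 handles the yes case. In the no case, let $S$ be a triangulated subgraph. For each $z$, apply Lemma 3.6 to the set of words $\sigma$ with $(z,\sigma)$ marked. By Lemma 3.4, the average of $\mu_i$ over $z$ is at most $1+\eta$. Both bounds of Lemma 3.6 are increasing and concave, so

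$$\mathbb EX\le\min\Big\{D\,(1-e^{-1-\eta}+\eta),\ 2\sqrt{(2+\eta h^2)(1+\eta)D}\Big\}.$$

The right-hand side tends to $\gamma_h-1$ as $\eta\to0$. Lemma 3.5 gives the result for a sufficiently small constant $\eta$. □

**Corollary 3.8.** *Fix $h\ge2$ and $1\le\rho<h/\gamma_h$. Unless P = NP, no polynomial algorithm always finds a triangulated subgraph of weight at least $\mathrm{OPT}_h/\rho$, even for unit weights. This excludes every ratio below $\sqrt h/3$ and, at depth 2, every ratio below $2e/(2e-1)$.*

## 4. A matching approximation algorithm

We now show that Corollary 3.8 has the right order of growth. For $h\le10^4$, a maximum-weight spanning tree already has ratio at most $100\sqrt h$. We therefore assume $h>10^4$ and put $p=1/\lceil4\sqrt h\,\rceil$, so that

$$p\le1/400,\qquad hp^2\le1/16,\qquad 1/p\le4.01\sqrt h. \tag{4.1}$$

We use a linear program (LP) indexed by paths, as in [1], and round it from the top down, as Garg, Konjevod, and Ravi do [8]. The obstacle is that a BCT of bounded depth may have arbitrarily long chains of predecessors, along which the rounding errors would accumulate. We therefore take the paths from a random walk that skips most ancestors of a node, but visits each entry of its list with probability $p$.

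### 4.1. A random walk on a BCT

Let $P$ be a predecessor system of depth $h$. A *step of level $q$* goes from $v$ to $P_q(v)$. At node $v$, the walk takes the step of level $q$ with probability $p(1-p)^{d(v)-q}$. It stops with the remaining probability $(1-p)^{d(v)}$. By (a), it never repeats a node.

Let $g(v,u)$ be the probability that the walk started at $v$ visits $u$. Call a sequence of consecutive steps a *sorted path* if its levels are nondecreasing. The empty path is sorted.

We will use the following consequence of (b). Suppose that $Q$ is a sorted path from $P_q(v)$ to $u$.

> (∗) If $Q$ is empty or begins at a level at least $q$, then the step of level $q$ followed by $Q$ is a sorted path from $v$ to $u$. If $Q$ begins at a level below $q$, then the sequence of levels of $Q$ itself describes a sorted path from $v$ to $u$.

In both cases, the resulting path begins at a level at most $q$.

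**Lemma 4.1.** *There is at most one sorted path from $v$ to $u$. If it exists and has $\kappa$ steps, then $g(v,u)=p^\kappa$. Otherwise $g(v,u)=0$. Moreover,*

$$\sum_{u\ne v}g(v,u)^2\le\frac1{15}. \tag{4.2}$$

*Proof.* Suppose that there are two sorted paths, and remove their common initial part. By (a), neither remainder is empty. They therefore leave a node $w$ at levels $q<q'$. Let $\ell(x)$ be the number of times that $P_q$ can be applied successively, starting from $x$. A step of level $q$ lowers $\ell$ by one, and by (b) a step of higher level preserves $\ell$. The first path gives $\ell(u)<\ell(w)$ and the second gives $\ell(u)=\ell(w)$, a contradiction.

We prove the formula for $g$ by induction on $v$ in the order (a). It is clear for $v=u$, so let $v\ne u$. If there is no sorted path from $v$ to $u$, then by (∗) there is none from any $P_q(v)$, and $g(v,u)=0$.

Otherwise, let the sorted path begin at level $s$ and have $\kappa$ steps. For $q<s$ there is no sorted path from $P_q(v)$ to $u$, by (∗) and uniqueness. For $q=s$ there is one with $\kappa-1$ steps. For $q>s$ there is one with $\kappa$ steps, since $P_s(P_q(v))=P_s(v)$. Hence

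$$g(v,u)=p(1-p)^{d(v)-s}\,p^{\kappa-1}+\big(1-(1-p)^{d(v)-s}\big)\,p^\kappa=p^\kappa.$$

Finally, at most $h^\kappa$ paths with $\kappa$ steps leave $v$. The sum in (4.2) is thus at most $\sum_{\kappa\ge1}(hp^2)^\kappa\le1/15$. □

### 4.2. The linear program

A *history* of length $k\ge0$ is a sequence

$$\alpha=(v_0,r_1,v_1,\dots,r_k,v_k)$$

of distinct nodes $v_i$ and levels $r_i\in[h]$. Its *end* is $v_k$, and $\alpha_i$ denotes its prefix with end $v_i$. A walk that starts at $v_k$, takes the steps $v_{i-1}=P_{r_i}(v_i)$, and stops at $v_0$ is said to be *recorded* by $\alpha$. Thus a history lists a walk backwards.

For any history and $i<k$, define

$$\kappa(\alpha_i,\alpha)=\big|\{\,l:\ i<l\le k,\ \ r_l=\min(r_{i+1},\dots,r_l)\,\}\big|,\qquad c(\alpha)=\sum_{\tau\prec\alpha}p^{\kappa(\tau,\alpha)}.$$

We call $\alpha_i$ *visible* from $\alpha$ if $\kappa(\alpha_i,\alpha)=1$, i.e., if $r_{i+1}<r_l$ for all $l>i+1$. These notions do not refer to a predecessor system. They have two properties.

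**(H1)** *If $\alpha$ records a walk in $P$, then $g(v_k,v_i)=p^{\kappa(\alpha_i,\alpha)}$. In particular, $\alpha_i$ is visible from $\alpha$ exactly when $v_i$ is in the list $P(v_k)$.*

Indeed, construct the sorted path from $v_l$ to $v_i$ for $l=i+1,\dots,k$ by (∗). Its first level is $\min(r_{i+1},\dots,r_l)$, and it gains a step exactly when $r_l$ attains this minimum. Now apply Lemma 4.1.

**(H2)** *At most $h$ prefixes are visible from $\alpha$. If $\alpha_j$ is one of them, then the shorter ones form an initial segment, by length, of the prefixes visible from $\alpha_j$.*

Indeed, along the prefixes $\alpha_i$ visible from any given history, the levels $r_{i+1}$ increase strictly. For $i<j$, the prefix $\alpha_i$ is visible from $\alpha$ exactly when it is visible from $\alpha_j$ and $r_{i+1}<r_{j+1}$.

At each node the walk stops with probability at least $(1-p)^h$. Put

$$L=\big\lceil(1-p)^{-h}\ln(400/p)\big\rceil=2^{O(\sqrt h)}.$$

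Then the walk takes more than $L$ steps with probability at most $p/400$.

Let $\mathcal H$ be the set of histories of length at most $L$ in which $\{v_i,v_j\}$ is an edge of $G$ whenever $\alpha_i$ is visible from $\alpha_j$. This set is closed under taking prefixes. By (H1), it contains the record of every walk with at most $L$ steps. For $\tau$ visible from $\alpha$, let $\theta(\tau,\alpha)$ be the weight of the edge between their ends. Consider the LP in variables $x_\alpha\ge0$, $\alpha\in\mathcal H$:

$$\max\ \sum_{\alpha}\ \sum_{\tau\text{ visible from }\alpha}\theta(\tau,\alpha)\Big(\frac35-c(\alpha)-c(\tau)\Big)x_\alpha \tag{4.3}$$

subject to

$$\sum_{\alpha\text{ with end }u}x_\alpha\le1\qquad(u\in N), \tag{4.4}$$

$$\sum_{\alpha\succ\tau\text{ with end }u}p^{-\kappa(\tau,\alpha)}x_\alpha\le x_\tau\qquad(\tau\in\mathcal H,\ u\in N). \tag{4.5}$$

**Lemma 4.2.** *The optimal value of* (4.3)–(4.5) *is at least $0.395\,p\,\mathrm{OPT}_h$.*

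*Proof.* Let $P$ describe an optimal BCT. Let $x_\alpha$ be the probability that the walk started at the end of $\alpha$ is recorded by $\alpha$. Then (4.4) holds.

For (4.5), let $\tau$ have end $w$, and consider the histories $\alpha\succ\tau$ with end $u$ and $x_\alpha>0$. Each such $x_\alpha$ is $x_\tau$ times the probability of one particular route from $u$ to $w$. These routes are distinct, so their probabilities sum to at most $g(u,w)$. By (H1), $p^{\kappa(\tau,\alpha)}=g(u,w)$ for all these histories, and (4.5) follows.

By (H1), the nonzero terms of (4.3) can be grouped by the edges of $S(P)$. Fix $v$ and an entry $u$ of $P(v)$. Let $\alpha$ record the walk from $v$, and let $B$ be the event that this walk visits $u$. Then $\Pr[B]=p$. On $B$, let $\tau$ be the prefix of $\alpha$ with end $u$.

By (H1), $c(\alpha)$ is the sum of $g(v,w)$ over the visited nodes $w\ne v$. Likewise, $c(\tau)$ is the sum of $g(u,w)$ over the nodes $w$ visited after $u$. Given $B$, a node $w\ne u,v$ is visited after $u$ with probability $g(u,w)$. It is visited before $u$ with probability $g(v,w)g(w,u)/p$, which is at most $g(v,w)$ because $g(w,u)\le p$. By (4.2) and the Cauchy–Schwarz inequality,

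$$\mathbb E[c(\alpha)+c(\tau)\mid B]\le p+\sum_{w\ne u,v}\Big(g(v,w)^2+g(v,w)g(u,w)+g(u,w)^2\Big)\le p+\frac15.$$

Without the bound on the length, the edge $\{u,v\}$ would thus contribute at least $\theta_{uv}\,p\,(2/5-p)$ to (4.3). The factor in parentheses in (4.3) is at most 1, so discarding the long walks loses at most $\theta_{uv}\,p/400$. Since $p\le1/400$, at least $0.395\,p\,\theta_{uv}$ remains. □

### 4.3. Rounding to a BCT

The rounding may select several histories with the same end. Constraint (4.5) suggests how to decide between them.

**Lemma 4.3.** *From a feasible solution $x$ with objective value $V$ one can compute a predecessor system $P$ of depth $h$ with $\theta(S(P))\ge V/5$. The computation is deterministic and takes time polynomial in the size of the LP and of $x$.*

*Proof.* Give each $\alpha\in\mathcal H$ an independent coin. If $\alpha$ has length 0, its coin succeeds with probability $x_\alpha/5$. Otherwise it succeeds with probability $x_\alpha/x_{\alpha^-}$, where $\alpha^-$ is the longest proper prefix and $0/0=0$. By (4.4) and (4.5), these numbers lie in $[0,1]$. A history is *selected* if its own coin and those of all its prefixes succeed. The indicator $I_\alpha$ of this event has expectation $x_\alpha/5$.

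Let $\alpha\ne\beta$ have the same end. Neither is a prefix of the other, since the nodes of a history are distinct. We say that $\beta$ *beats* $\alpha$ if they have no common prefix, or if their longest common prefix $\rho$ satisfies

$$\kappa(\rho,\beta)\ge\kappa(\rho,\alpha).$$

At least one of the two beats the other. A history is *kept* if it is selected and no selected history beats it. Each node is therefore the end of at most one kept history.

If $\alpha$ is kept and has end $v$, let $P(v)$ consist of the ends of the kept prefixes visible from $\alpha$, by increasing length. All other lists are empty. Ordering nodes by the lengths of their kept histories gives (a). Property (H2) gives (b) and $d(v)\le h$. Thus $P$ is a predecessor system. Since prefixes of selected histories are selected, $\theta(S(P))$ is at least

$$W=\sum_\alpha\ \sum_{\tau\text{ visible from }\alpha}\theta(\tau,\alpha)\,I_\alpha\Big(1-\sum_{\beta\text{ beats }\alpha}I_\beta-\sum_{\beta\text{ beats }\tau}I_\beta\Big).$$

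Fix $\alpha$ with $x_\alpha>0$, let $\sigma\preceq\alpha$, and suppose that $\beta$ beats $\sigma$. As $\sigma$ is not a prefix of $\beta$, the common prefixes of $\beta$ and $\alpha$ are exactly those of $\beta$ and $\sigma$. There are two cases.

- If there is no common prefix, then $\mathbb E[I_\beta\mid I_\alpha=1]=x_\beta/5$. By (4.4), these terms sum to at most $1/5$.
- If the longest common prefix is $\rho\prec\sigma$, then
$$\mathbb E[I_\beta\mid I_\alpha=1]=\frac{x_\beta}{x_\rho}\le p^{\kappa(\rho,\sigma)}\cdot\frac{p^{-\kappa(\rho,\beta)}x_\beta}{x_\rho}.$$
By (4.5), the terms with a given $\rho$ sum to at most $p^{\kappa(\rho,\sigma)}$.

Adding these bounds gives

$$\mathbb E\Big[\sum_{\beta\text{ beats }\sigma}I_\beta\ \Big|\ I_\alpha=1\Big]\le\frac15+c(\sigma).$$

Taking $\sigma=\alpha$ and $\sigma=\tau$, and comparing with (4.3), we get $\mathbb EW\ge V/5$.

Each $I_\alpha$ and each product $I_\alpha I_\beta$ indicates that a specified set of coins succeeds. Conditional expectations of $W$ can therefore be computed in polynomial time. Fixing the coins one at a time, without decreasing the conditional expectation, gives an outcome with $W\ge V/5$. □

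**Theorem 4.4.** *For every fixed $h$, a deterministic polynomial algorithm finds, in any connected graph with nonnegative rational weights, a BCT of depth at most $h$ and weight at least $\mathrm{OPT}_h/(102\sqrt h)$. The degree of the polynomial is $2^{O(\sqrt h)}$.*

*Proof.* As noted above, we may assume $h>10^4$. The LP has $(nh)^{O(L)}$ variables and constraints. Solve it, and apply Lemmas 4.3 and 2.3. By Lemma 4.2 and (4.1), the resulting BCT has weight at least

$$\frac{0.395\,p}{10}\,\mathrm{OPT}_h\ge\frac{\mathrm{OPT}_h}{102\sqrt h}.\qquad\square$$

## 5. Dependence on the depth

The exponent in Theorem 4.4 grows with $h$. Known results on the clique number $k(H)$ of a graph $H$ with $\nu$ nodes show that some growth is necessary.

Zuckerman [16] proved that approximating $k(H)$ within $\nu^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$. Chalermsook et al. [3] work under the gap exponential time hypothesis (Gap-ETH). They proved that, for computable $f$ and computable $r(h)=o(h)$, no algorithm distinguishes $k(H)\ge h$ from $k(H)<h/r(h)$ in time $f(h)\nu^{O(1)}$.

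**Proposition 5.1.** *The following hold even for unit weights.*

(i) *Under Gap-ETH, no algorithm with running time $f(h)n^{O(1)}$ approximates $\mathrm{OPT}_h$ within a ratio $\rho(h)=o(h)$, where $f$ and $\rho$ are computable.*

(ii) *If the depth is unrestricted, approximating the maximum-weight BCT within $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$.*

*Proof.* Form $G$ by adding to $H$ an independent set of $\nu$ new nodes, each adjacent to all nodes of $H$. Cliques of $G$ have at most $k(H)+1$ nodes. A perfect elimination ordering then shows that every triangulated subgraph has at most $2\nu k(H)$ edges.

Next take a clique $u_1,\dots,u_s$ of $H$, where $s=\min\{h,k(H)\}$. Give $u_i$ the list $(u_1,\dots,u_{i-1})$, and give every new node the list $(u_1,\dots,u_s)$. Give each remaining node a list consisting of one new node. By Lemma 2.2,

$$\nu\min\{h,k(H)\}\le\mathrm{OPT}_h\le2\nu\,k(H).$$

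A $\rho(h)$-approximation therefore distinguishes $k(H)\ge h$ from $k(H)<h/(2\rho(h))$, which proves (i). With unrestricted depth, the optimum determines $k(H)$ within a factor 2. Since $n=2\nu$, this proves (ii). □

## 6. Conclusion and directions for future work

Unless P = NP, the best polynomial-time ratio for the maximum-weight BCT of fixed depth $h$ lies between $\sqrt h/3$ and $102\sqrt h$. The spanning tree guarantee of [6] can thus be reduced to the order of its square root, and no further. Allowing the algorithm to return an arbitrary triangulated support does not change this order.

Our algorithm serves to show that the lower bound is tight. It is too slow for use within an interior point method, and its guarantee improves on $h$ only for very large depths. Under Gap-ETH, heuristics whose running time has an exponent independent of $h$ cannot reach ratio $o(h)$ at all.

Two questions remain. At depth 2, the case implemented in [6], the best ratio lies between $2e/(2e-1)$ and 2 unless P = NP, and its exact value is open. We also do not know whether ratio $O(\sqrt h)$ can be attained with an exponent polynomial in $h$.
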